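# SHARP CONSTANTS FOR THE VOLUMETRIC BARRIER IN SEMIDEFINITE AND HYPERBOLIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Consider a strictly feasible linear matrix inequality of order $m$ in $n$ variables, with linearly independent coefficient matrices. Anstreicher proved the self-concordance parameter $225\,n\sqrt m$ for its volumetric barrier and, when $n<m$, $450\sqrt{mn}$ for the combined volumetric-logarithmic barrier. We lower these values to $0.772\,n(1+\sqrt m)$ and $1.544\sqrt{mn}$. We also find the best possible leading constants. As $m/n\to\infty$, the optimal worst-case parameters are asymptotic to $c_*n\sqrt m$ and, for $n\ge2$, to $2c_*\sqrt{m(n-1)}$, where $c_*=25\sqrt{15}/162$. The results hold for all strictly feasible, line-free sections of hyperbolicity cones of degree $m$. For such sections with $m\ge n$, a higher-order volumetric barrier has parameter $n$ times a polylogarithm of $m/n$, at a deterministic but quasi-polynomial evaluation cost.

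*Key words.* Volumetric barrier, semidefinite programming, hyperbolic polynomials, self-concordance.

## 1. Introduction.

This paper determines how small the self-concordance parameter of the volumetric barrier can be made. Vaidya (1996) defined this barrier for a polyhedron with $m$ constraints in $n$ variables, and Vaidya and Atkinson (1993) combined it with the logarithmic barrier. Nesterov and Nemirovskii (1994, §5.5) carried both constructions over to linear matrix inequalities of order $m$. The explicit parameters $225\,n\sqrt m$ and $450\sqrt{mn}$ are due to Anstreicher (1997) for polyhedra, and to Anstreicher (2000, Theorems 3.1 and 3.2) for semidefinite constraints. The logarithmic barrier has parameter $m$, so the second bound is an improvement only when $m>202{,}500\,n$.

Later work has concentrated on the order of growth. The universal barrier has parameter $n$ (Lee and Yue 2021), but is defined by a high-dimensional volume. Lee and Sidford (2019) obtained an efficiently computable barrier for polyhedra with parameter $O(n\ln^5m)$. Song and Zhang (2026) recently obtained $O(n\ln^2(2mn))$ for semidefinite constraints. Each evaluation of these two barriers requires solving an auxiliary optimization problem, whereas the volumetric barrier is given by a determinant.

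Semidefinite constraints are a special case of constraints defined by a hyperbolic polynomial of degree $m$, for which Güler (1997) proved that the logarithmic barrier has parameter $m$. According to a recent preprint (OpenAI 2026), some hyperbolicity cones have no semidefinite lift, so results for this larger class cannot in general be obtained by reformulation. We work in the larger class throughout. Assuming strict feasibility and the absence of lines, we obtain the following:

- The parameters $\frac{125}{162}n(1+\sqrt m)$ for the volumetric barrier and, if $n<m$, $\frac{125}{81}\sqrt{mn}$ for the combined barrier. The latter is below $m$ as soon as $m\ge2.4\,n$.
- The exact leading constants for both barriers as $m/n\to\infty$, with $n\ge2$ for the combined barrier. They are the same for polyhedral, semidefinite and hyperbolic constraints.
- For $m\ge n$, a barrier of higher order with parameter $O(n\ell^2\ln^2\ell)$, where $\ell=2+\ln(m/n)$, whose evaluation takes deterministic quasi-polynomial time.

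When $2\le n<m\le2n\ln^4(2mn)$ and $mn$ is large, our parameter for the combined barrier is smaller than the worst-case parameter of every multiple of the Song–Zhang barrier (see §6). For much larger $m$ their bound has the better order, and our lower bounds show that no reweighting of the combined barrier can change this. We do not improve their order in that range by a polynomial-time barrier.

The main device is to represent the Hessian of the logarithmic barrier, along any line, by a matrix-valued measure. This replaces the Kronecker product calculations of Anstreicher (2000) by calculations with one block operator. Section 2 collects the tools, and §3 states the theorems. We compute the derivatives of the volumetric barrier in §4, prove the upper bounds in §5, and prove their sharpness in §6. Section 7 treats the barrier of higher order.

## 2. Preliminaries.

A homogeneous polynomial $p$ of degree $m$ on $\mathbb R^d$ is *hyperbolic* with respect to a point $z$ if $p(z)>0$ and $t\mapsto p(tz-y)$ has only real roots for every $y$. Let $K$ be the component of $\{p\ne0\}$ containing $z$. Then $K$ is an open convex cone, and $p$ is hyperbolic with respect to each $x\in K$ (Gårding 1959). Thus
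$$p(x+ty)=p(x)\prod_{i=1}^m(1+t\lambda_i(y))$$
with real *eigenvalues* $\lambda_i(y)$, which depend on $x$. Put $|y|=|y|_x=\max_i|\lambda_i(y)|$, so that $x\pm y\in\overline K$ exactly when $|y|\le1$. We write $\|\cdot\|$ for Euclidean and Frobenius norms.

Let $f=-\ln p$, and let $T_k=(-1)^kD^kf(x)/(k-1)!$. An exponent in the argument of a multilinear form denotes repetition. We have
$$T_k[y^k]=\sum_i\lambda_i(y)^k,\qquad \partial_hT_k=-k\,T_{k+1}[h,\cdot\,],\tag{1}$$
where $\partial_h$ differentiates with respect to $x$ in the direction $h$.

**PROPOSITION 2.1** (Helton and Vinnikov 2007; Lewis, Parrilo and Ramana 2005). *For $x\in K$ and $y,u\in\mathbb R^d$ there are real symmetric $m\times m$ matrices $Y,U$ with $p(x+sy+tu)=p(x)\det(I+sY+tU)$ for all $s,t$.*

In particular $sy+tu$ has the eigenvalues of $sY+tU$, and $|\cdot|$ is a seminorm.

For symmetric $Y,U$, Heinävaara (2023, Theorem 1.4) constructs a positive measure $\mu$ on $\mathbb R^2$ such that
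$$\operatorname{tr}(aY+bU)^k=k(k+1)\int(as+bt)^k\,d\mu(s,t)$$
for all real $a,b$ and integers $k\ge1$. The same identity holds with absolute values on both sides. Comparing coefficients, and letting $k\to\infty$ to locate the support, gives the next statement, which is needed only in §7.

**PROPOSITION 2.2.** *For $x\in K$ and $y,u\in\mathbb R^d$ there is a positive measure $\mu$, concentrated on $\{|s|\le|y|,\ |t|\le|u|\}$, such that for $k\ge2$ and $0\le j\le k$,*
$$T_k[y^{k-j},u^j]=k(k+1)\int s^{k-j}t^j\,d\mu .$$

Both propositions concern one vector $u$ at a time. The following lemma lets us treat all $u$ together.

**LEMMA 2.3.** *Let $\mu_u$ be finite signed measures on a fixed compact interval, each of whose moments is a form of degree $j$ in $u$. Then $d\mu_u(s)=P_s[u]\,d\nu(s)$ for a finite positive measure $\nu$ and forms $P_s$ of degree $j$. If every $\mu_u$ is positive, then $P_s\ge0$ for almost every $s$.*

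PROOF. Choose finitely many points $u_i$ and forms $L_i$ of degree $j$ such that $P(u)=\sum_iL_i(u)P(u_i)$ for all forms $P$ of degree $j$. The measures $\mu_u$ and $\sum_iL_i(u)\mu_{u_i}$ have the same moments, so they are equal. Take densities with respect to $\nu=\sum_i|\mu_{u_i}|$. Nonnegativity holds almost everywhere for all rational $u$ simultaneously, and extends by continuity. $\square$

**LEMMA 2.4.** *If $F$ is smooth and convex on $K$, and $F(tx)=F(x)-\vartheta\ln t$ for $t>0$, then $(DF[h])^2\le\vartheta\,D^2F[h,h]$.*

PROOF. Homogeneity gives $D^2F[x,h]=-DF[h]$ and $D^2F[x,x]=\vartheta$. Apply the Cauchy–Schwarz inequality. $\square$

## 3. Main results.

Let $x_0\in K$, and let $L\subset\mathbb R^d$ be a subspace of dimension $n\ge1$, identified with $\mathbb R^n$. We call
$$\mathcal S=(x_0+L)\cap\overline K$$
a *hyperbolic set of degree $m$ and dimension $n$* if it contains no line. Then $|\cdot|_x$ is a norm on $L$ for every $x\in K$. The setting of Anstreicher (2000) is the case where $p$ is the determinant on symmetric $m\times m$ matrices, and $L$ is spanned by the coefficient matrices.

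A convex $C^3$ function $F$ on the relative interior of $\mathcal S$ is a *$\vartheta$-self-concordant barrier* if it tends to infinity at the boundary and, for all $h\in L$,
$$|D^3F[h^3]|\le2(D^2F[h^2])^{3/2},\qquad (DF[h])^2\le\vartheta\,D^2F[h^2].$$
Let $H(x)\succ0$ be the $n\times n$ matrix of $D^2f(x)$ on $L$. The *volumetric barrier* is
$$V(x)=\tfrac12\ln\det H(x).$$
Changing the basis of $L$ changes $V$ by a constant.

**THEOREM 3.1.** *Let $\mathcal S$ be a hyperbolic set of degree $m$ and dimension $n$, and let $\alpha=\frac{125}{162}(1+\sqrt m)$. Then $\alpha V$ is an $\alpha n$-self-concordant barrier for $\mathcal S$.*

**THEOREM 3.2.** *Let $\mathcal S$ be a hyperbolic set of degree $m$ and dimension $n<m$, and let*
$$\rho=\frac{n-1}{m-1},\qquad\alpha=\frac{125}{162}\cdot\frac{m-1}{\sqrt{mn}-1}.$$
*Then $\alpha(V+\rho f)$ is a $\frac{125}{81}\sqrt{mn}$-self-concordant barrier for $\mathcal S$.*

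Apart from the scale factors, these are the functions studied by Anstreicher (2000). To describe the optimal factors, let $\vartheta_C(m,n)$ be the infimum of those $\vartheta$ for which some $\alpha,\beta\ge0$ make $\alpha V+\beta f$ a $\vartheta$-self-concordant barrier for every hyperbolic set of degree $m$ and dimension $n$. Define $\vartheta_V(m,n)$ in the same way, with $\beta=0$. Put
$$c_*=\frac{25\sqrt{15}}{162}=0.5976\ldots$$

**THEOREM 3.3.** *As $m/n\to\infty$, uniformly in $n$,*
$$\vartheta_V(m,n)=(c_*+o(1))\,n\sqrt m,\qquad \vartheta_C(m,n)=(2c_*+o(1))\sqrt{m(n-1)},$$
*where the second formula requires $n\ge2$. For each $m,n$ the lower bounds come from a single system of linear inequalities. The formulas therefore also hold for the classes of polyhedral and of semidefinite constraints.*

TABLE 1. Parameters for semidefinite constraints

| Barrier | Anstreicher (2000) | Theorems 3.1, 3.2 | Optimal as $m/n\to\infty$ |
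|---|---|---|---|
| Volumetric | $225\,n\sqrt m$ | $0.772\,n(1+\sqrt m)$ | $0.5976\ldots\,n\sqrt m$ |
| Combined, $2\le n<m$ | $450\sqrt{mn}$ | $1.544\sqrt{mn}$ | $1.1953\ldots\sqrt{m(n-1)}$ |

A smaller order requires a different function. Let $\xi$ be a standard Gaussian vector in $L$. For even $q$, define
$$\Phi(x,E)=\tfrac1q\,\mathbb E\,T_q[(E\xi)^q]-\ln\det E,\qquad V_q(x)=\min_{E\succ0}\Phi(x,E).\tag{2}$$
Then $V_2=V+n/2$. For a polyhedron, $V_q$ is the Lewis weight barrier of Lee and Sidford (2019), up to normalization. Song and Zhang (2026) use a similar minimization with a sum of squares of matrices, which is unavailable for general $p$. The Gaussian average is modeled on the $\ell$-position of Figiel and Tomczak-Jaegermann (1979).

**THEOREM 3.4.** *Let $\mathcal S$ be a hyperbolic set of degree $m$ and dimension $n\le m$, and let $\ell=2+\ln(m/n)$. For an even $q=O(\ell)$, a multiple of $V_q+(n/m)f$ is an $O(n\ell^2\ln^2\ell)$-self-concordant barrier for $\mathcal S$. In coordinates with $H(x)=I$, its value, gradient and Hessian at $x$ can be computed deterministically to accuracy $\varepsilon\in(0,1/2)$ with $(2n)^{O(\ell)}\operatorname{poly}(m,\ln(1/\varepsilon))$ evaluations of $p$ and real operations, including square roots and logarithms.*

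## 4. The volumetric barrier.

Fix $x\in K$ and $h\in\mathbb R^d$, and choose the basis of $L$ so that $H(x)=I$. Primes denote derivatives along $x+th$ at $t=0$. Write $\lambda_i=\lambda_i(h)$ and $\Lambda=f''=\sum_i\lambda_i^2$.

**LEMMA 4.1.** *There is a measure $\mathcal M$ on $[\min_i\lambda_i,\max_i\lambda_i]$, with values in the positive semidefinite $n\times n$ matrices, whose moments $K_j=\int s^jd\mathcal M(s)$ satisfy $u^TK_ju=T_{j+2}[u^2,h^j]$ for $u\in L$. If $h\in L$, then*
$$h^T\mathcal Mh=\sum_i\lambda_i^2\,\delta_{\lambda_i}.\tag{3}$$

PROOF. Apply Proposition 2.1 to $h$ and $u$, and conjugate so that the matrix $Y$ representing $h$ is $\operatorname{Diag}(\lambda)$. Extracting the coefficient of $t^2$ in $\operatorname{tr}(Y+tU)^{j+2}$ gives
$$T_{j+2}[u^2,h^j]=\frac1{j+1}\sum_{l=0}^j\operatorname{tr}(UY^lUY^{j-l})=\sum_{i,k}U_{ik}^2\int_0^1(\theta\lambda_i+(1-\theta)\lambda_k)^j\,d\theta .$$
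These are the moments of a positive measure on the stated interval, and they are quadratic in $u$. Lemma 2.3 gives $\mathcal M$. The two sides of (3) have the same moments, by (1). $\square$

By (1), $H(x+th)=I-2tK_1+3t^2K_2-4t^3K_3+O(t^4)$. Expanding the logarithm of the determinant, we find $V'=-\operatorname{tr}K_1$ and
$$V''=3\operatorname{tr}K_2-2\operatorname{tr}K_1^2,\qquad -V'''=12\operatorname{tr}K_3-18\operatorname{tr}K_1K_2+8\operatorname{tr}K_1^3.\tag{4}$$

To exploit the cancellation in (4), we use the Naimark dilation of $\mathcal M$. Consider the Hilbert space of $\mathbb R^n$-valued functions with squared norm $\int u(s)^Td\mathcal M(s)\,u(s)$. Since $K_0=I$, the constant functions form an isometric copy of $\mathbb R^n$. Multiplication by $s$ is a self-adjoint operator $X$ of norm at most $|h|$. Relative to the constants and their orthogonal complement, write
$$X=\begin{pmatrix}A&B^*\\B&Z\end{pmatrix},\qquad G=B^*B,\qquad a=\|A\|,\qquad b=\|B\|.$$
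The upper left block of $X^j$ is $K_j$. Hence $K_1=A$, $K_2=A^2+G$ and $K_3=A^3+AG+GA+B^*ZB$. Put $Q=\operatorname{tr}K_2=a^2+b^2$. Then (4) becomes
$$V''=Q+2b^2,\qquad -V'''=2\operatorname{tr}A^3+6\operatorname{tr}AG+12\operatorname{tr}B^*ZB.\tag{5}$$

**THEOREM 4.2.** *The function $V$ is convex on $K$, and $|V'''|\le|h|\,(2a^2+12b^2)\le4|h|\,V''$.*

PROOF. Convexity follows from (5). The case $|h|=0$ is trivial, so let $|h|=1$. Since $I-X\succeq0$, the operator $W=\binom{A/4}{B}$ satisfies
$$0\le12\operatorname{tr}W^*(I-X)W=\tfrac34\operatorname{tr}(A^2-A^3)-6\operatorname{tr}AG+12b^2-12\operatorname{tr}B^*ZB.$$
Adding this to the second formula in (5), and using $A\preceq I$, gives
$$-V'''\le\tfrac34\operatorname{tr}A^2+\tfrac54\operatorname{tr}A^3+12b^2\le2a^2+12b^2.$$
Replacing $h$ by $-h$ bounds $V'''$ as well. $\square$

The next estimates are hyperbolic counterparts of Theorems 4.3 and 5.4 of Anstreicher (2000).

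**THEOREM 4.3.** *Let $h\in L$ and $|h|=1$. Then $Q\ge2/(1+\sqrt m)$. If $n<m$ and $\rho=(n-1)/(m-1)$, then $Q+\rho\Lambda\ge2(\sqrt{mn}-1)/(m-1)$.*

PROOF. Since $\|h\|^2=\Lambda$, (3) gives $Q\ge h^TK_2h/\Lambda=\sum_i\lambda_i^4/\Lambda$. This settles $m=1$. For $m\ge2$, one of the $\lambda_i^2$ equals $1$, and Cauchy–Schwarz applied to the others gives
$$Q\ge\frac1\Lambda\Big(1+\frac{(\Lambda-1)^2}{m-1}\Big)=\frac{m/\Lambda+\Lambda-2}{m-1}.$$
Therefore, for $k\ge1$,
$$Q+\frac{k-1}{m-1}\Lambda\ge\frac{m/\Lambda+k\Lambda-2}{m-1}\ge\frac{2(\sqrt{mk}-1)}{m-1}.$$
Take $k=1$ and $k=n$. $\square$

## 5. Self-concordance.

Let $F=\alpha V+\beta f$, where $\alpha>0$ and $\beta\ge0$. We first reduce the problem to the inequality for the third derivative.

**LEMMA 5.1.** *If $|F'''|\le2(F'')^{3/2}$ whenever $h\in L$ and $|h|=1$, then $F$ is an $(\alpha n+\beta m)$-self-concordant barrier for $\mathcal S$.*

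PROOF. The function $F$ is convex on $K$, and $F(tx)=F(x)-(\alpha n+\beta m)\ln t$. Lemma 2.4 gives the gradient inequality.

Let interior points $x_j$ converge to a boundary point $\bar x$. Clearly $f(x_j)\to\infty$. For nonzero $u\in L$ we have $u^TH(x_j)u\ge|u|_{x_j}^2$ and $x_j\pm u/|u|_{x_j}\in\mathcal S$. The least eigenvalue of $H(x_j)$ is therefore bounded away from zero, since otherwise $\mathcal S$ would contain a line through $\bar x$. For $u=x_0-\bar x$ we have $|u|_{x_j}\to\infty$. Otherwise $\bar x-\epsilon u\in\mathcal S$ for some $\epsilon>0$, which would make $\bar x$ an interior point. Thus $\det H(x_j)\to\infty$. $\square$

PROOF OF THEOREMS 3.1 AND 3.2. Let $h\in L$ and $|h|=1$, and put $P=\alpha Q+\beta\Lambda$ and $w=\alpha b^2$. By (5), Theorem 4.2, and $|f'''|\le2\Lambda$,
$$F''=P+2w,\qquad|F'''|\le2(P+5w).$$
Write $F''=\frac15(P+5w)+\frac15(P+5w)+\frac35P$. The arithmetic-geometric mean inequality gives
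$$(F'')^3\ge\tfrac{81}{125}\,P\,(P+5w)^2 .$$
Lemma 5.1 therefore applies whenever $P\ge125/81$. By Theorem 4.3 this holds for the choices in both theorems, with $\beta=0$ and $\beta=\alpha\rho$ respectively. In the second case, $m+n\ge2\sqrt{mn}$ gives
$$\alpha(n+\rho m)=\frac{125}{162}\cdot\frac{2mn-m-n}{\sqrt{mn}-1}\le\frac{125}{81}\sqrt{mn}.\qquad\square$$

To reach the optimal constant we separate out the small eigenvalues, which contribute to $F''$ but hardly to $F'''$. Put
$$\gamma=\beta+\alpha/m,\qquad\text{so that}\qquad\alpha n+\beta m=\alpha(n-1)+\gamma m.\tag{6}$$

**THEOREM 5.2.** *For each $c>c_*$ there is an $\alpha_0$, depending only on $c$, such that $F$ is an $(\alpha n+\beta m)$-self-concordant barrier for $\mathcal S$ whenever $\alpha\ge\alpha_0$ and $\alpha\gamma\ge c^2$.*

PROOF. Let $h\in L$ and $|h|=1$. By Theorem 4.2, $|F'''|\le4F''$, which suffices if $F''\ge4$. Assume that $F''<4$, and put $\eta=\alpha^{-1/4}$, which we may take to be small. Then $Q\le4\eta^4$ and $a\le2\eta^2$. All constants implied below are absolute. Let
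$$\nu=\operatorname{tr}\mathcal M,\qquad\tau=\int_{|s|>\eta}s^2\,d\nu,\qquad z=3\alpha\tau .$$
From (4), $|V'''|\le12\tau+12\eta Q+26aQ$. From (3), $|f'''|=2|h^TAh|\le2a\Lambda$. Hence
$$|F'''|\le4z+O(\eta)F''.\tag{7}$$

We now bound $F''$ from below. Let $\iota$ be the inclusion of the constant functions, and let $\Pi$ be multiplication by the indicator of $\{|s|>\eta\}$. Since $X\iota=\iota A+B$,
$$\sqrt\tau=\|\Pi X\iota\|\le a\|\Pi\iota\|+b\le a\sqrt\tau/\eta+b.$$
Thus $b^2\ge(1-2\eta)^2\tau$.

By (3), $\nu\ge\Lambda^{-1}\sum_i\lambda_i^2\delta_{\lambda_i}$. Since some $|\lambda_i|$ equals $1$, this gives $\tau\ge1/\Lambda$. Moreover $\nu\{|s|>\eta\}\le Q/\eta^2\le4\eta^2$, so $\sum_{|\lambda_i|\le\eta}\lambda_i^2\ge(1-4\eta^2)\Lambda$. By Cauchy–Schwarz,
$$Q-\tau\ge\frac1\Lambda\sum_{|\lambda_i|\le\eta}\lambda_i^4\ge(1-4\eta^2)^2\,\frac\Lambda m .$$
Inserting these estimates in $F''=\alpha(Q+2b^2)+\beta\Lambda$ yields
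$$F''\ge(1-O(\eta))(3\alpha\tau+\gamma\Lambda)\ge(1-O(\eta))\Big(z+\frac{3c^2}z\Big).\tag{8}$$
In particular $F''\ge1$ for small $\eta$. The arithmetic-geometric mean inequality, applied to five copies of $z/5$ and to $3c^2/z$, gives
$$\Big(z+\frac{3c^2}z\Big)^3\ge\frac{216\sqrt3}{5^{5/2}}\,cz^2=\frac{4c}{c_*}\,z^2 .$$
With (7) and (8), this shows that $|F'''|\le\big(2\sqrt{c_*/c}+O(\eta)\big)(F'')^{3/2}$. The factor is at most $2$ for large $\alpha$, and Lemma 5.1 applies. $\square$

## 6. Lower bounds.

PROOF OF THEOREM 3.3. Fix $c>c_*$. For the upper bound on $\vartheta_V$, apply Theorem 5.2 with $\alpha=c\sqrt m$ and $\beta=0$. For $\vartheta_C$, take
$$\alpha=c\sqrt{\frac m{n-1}},\qquad\beta=\frac{c\,(n-2)}{\sqrt{m(n-1)}}.$$
Then $\alpha\to\infty$ and $\alpha\gamma=c^2$, and the parameter (6) equals $2c\sqrt{m(n-1)}$.

For the lower bounds, consider the inequalities $x_i\ge0$, $i=1,\dots,n$, together with $r=m-n$ copies of $x_1+1\ge0$. Suppose that $F=\alpha V+\beta f$ is a $\vartheta$-self-concordant barrier for this system.

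First take $h=x$ and let $x_1\to\infty$. All eigenvalues tend to $1$, so Lemma 4.1 and (4) show that $-F'$ and $F''$ both tend to $\alpha n+\beta m$. Hence
$$\vartheta\ge\alpha n+\beta m\ge2\sqrt{\alpha\gamma\,m(n-1)}.\tag{9}$$

Next let $0<\epsilon<1$, $x_1=\epsilon/(1-\epsilon)$ and $h=(x_1,0,\dots,0)$. The nonzero eigenvalues are $1$, once, and $\epsilon$, repeated $r$ times. With $\sigma=1/(1+r\epsilon^2)$,
$$V(x+th)=\tfrac12\ln\big(\sigma(1+t)^{-2}+(1-\sigma)(1+\epsilon t)^{-2}\big)+\text{const}.$$
Formulas (4) and (5) thus apply with scalar blocks
$$A=\epsilon+\sigma(1-\epsilon),\qquad G=\sigma(1-\sigma)(1-\epsilon)^2,\qquad Z=1-\sigma(1-\epsilon).$$
Here $K_1\ge\epsilon$ and $K_2\le\sigma+\epsilon^2$, so $V''\le3\sigma+\epsilon^2$. We also have $f''=1/\sigma$, $f'''\le0$ and $\epsilon^2\le1/(r\sigma)$. Consequently
$$F''\le\frac mr\Big(3\alpha\sigma+\frac\gamma\sigma\Big),\qquad-F'''\ge12\alpha\sigma(1-\sigma)^2(1-\epsilon)^2.\tag{10}$$
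As $\epsilon\to0$ with $r$ fixed, $F''\to\alpha+\beta$ and $-F'''\to2(\alpha+\beta)$. This forces $\alpha+\beta\ge1$.

Now take any sequence of such barriers with $m/n\to\infty$. In bounding $\vartheta_V$ we may assume $\alpha\le\sqrt m$, and in bounding $\vartheta_C$ we may assume $\vartheta\le2\sqrt{mn}$. In either case $\gamma\to0$, so eventually $\alpha\ge1/2$. Choose $\sigma=\sqrt{5\gamma/(3\alpha)}$. Then $\sigma\to0$ and $\sigma\ge m^{-1/2}$, so the corresponding $\epsilon$ tends to zero.

With $z=\sqrt{15\alpha\gamma}$, (10) reads $F''\le(\frac65+o(1))z$ and $-F'''\ge(4-o(1))z$. Self-concordance therefore requires $z\ge\frac{125}{54}-o(1)$, that is,
$$\sqrt{\alpha\gamma}\ge c_*-o(1).$$
Both lower bounds follow from (9), since $\sqrt{\alpha\gamma}=\alpha/\sqrt m$ when $\beta=0$. $\square$

A similar example gives the comparison announced in §1. Let $2\le n<m$, and take the constraints $-1\le x_1\le1$ and $x_2,\dots,x_n\ge0$, repeating the last one until there are $m$ in all. Song and Zhang (2026, equation (1.8)) use an exponent $q\ge4\ln(2mn)$. On this set their potential is, up to a constant,
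$$\psi(x_1)-\sum_{i\ge2}\ln x_i,\qquad\psi(t)=\tfrac1q\ln\big((1+t)^{-q}+(1-t)^{-q}\big).$$
With $u=\tanh(q\operatorname{artanh}t)$ we have $\psi'=(t+u)/(1-t^2)$ and $u'=q(1-u^2)/(1-t^2)$. At the point $t>0$ where $q(1-u^2)=2$, it follows that $t\to0$, $\psi''\to3$ and $\psi'''\sim-4q$ as $q\to\infty$.

A self-concordant multiple of the potential thus needs a factor of at least $(\frac4{27}-o(1))q^2$. Approaching a vertex shows that its parameter is at least $n$ times this factor, and so at least $(\frac{64}{27}-o(1))\,n\ln^2(2mn)$. Since $\frac{125}{81}\sqrt2<\frac{64}{27}$, this exceeds the parameter in Theorem 3.2 when $m\le2n\ln^4(2mn)$ and $mn$ is large. The comparison refers to their choice of exponent.

## 7. Barriers of higher order.

In this section $q$ is even and at least a sufficiently large absolute constant $q_0$, and $C$ denotes absolute constants.

By Proposition 2.2, the form $y\mapsto T_q[y^q]$ is convex, and it is positive on $L\setminus\{0\}$. Hence $\Phi(x,\cdot)$ in (2) is coercive and has a positive definite Hessian. Its minimizer $E(x)$ is therefore unique and smooth on $K$. Since $\Phi$ depends on $E$ only through $EE^T$, a change of basis in $L$ changes $V_q$ by a constant.

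Fix $x\in K$, and now choose the basis so that $E(x)=I$. Stationarity and Gaussian integration by parts give, for symmetric $B$ and $u\in L$,
$$\mathbb E\,T_q[B\xi,\xi^{q-1}]=\operatorname{tr}B,\qquad(q-1)\,\mathbb E\,T_q[u^2,\xi^{q-2}]=\|u\|^2.\tag{11}$$

**LEMMA 7.1.** *For $u\in L$ and symmetric $B$,*

(a) *$T_q[u^q]\le\|u\|^q/(q-1)!!$, and hence $|u|^2\le(e/q)\|u\|^2$;*

(b) *$\mathbb E\,T_q[(B\xi)^2,\xi^{q-2}]\le C\ln^2q\,\|B\|^2$.*

PROOF. In any orthonormal basis let $\Gamma(z)=\frac1q\mathbb E\,T_q[(\operatorname{Diag}(z)\xi)^q]$. This function is convex and even in each coordinate, so it is nondecreasing in each $|z_i|$. By (11), $\nabla\Gamma(\mathbf 1)=\mathbf 1$.

For an index set $U$ put $g_U(\sigma)=\Gamma(\mathbf 1+(\sigma-1)\mathbf 1_U)$. This is an even polynomial of degree at most $q$, with $g_U'(1)=|U|$. Its coefficients are nonnegative by Proposition 2.2. Therefore
$$g_U''(1)\le q|U|,\qquad g_U(\sigma)-g_U(1)\le|U|\,(\sigma^q-1)/q\quad(\sigma\ge1),\tag{12}$$
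and its coefficient of $\sigma^q$ is at most $|U|/q$. Taking $U=\{1\}$, with first basis vector parallel to $u$, proves (a), because $(q-1)!!\ge(q/e)^{q/2}$.

For (b), let $B=\operatorname{Diag}(b)$ with $|b_1|\ge|b_2|\ge\cdots$, and let $J=\nabla^2\Gamma(\mathbf 1)\succeq0$. We must show that $b^TJb\le Cq\ln^2q\,\|b\|^2$. Let $U_l$ be the set of indices in $[2^l,2^{l+1})$. Consider a vector $y$ supported on $U_l$ with $\|y\|_\infty\le1$. It is a difference of two averages of indicator vectors of subsets of $U_l$, so (12) gives
$$y^TJy\le4q\,2^l.\tag{13}$$
For an integer $r\ge1$ let $R$ be the set of indices less than $2^{l-r+1}$. We claim that
$$\|(Jy)_R\|\le Cq\ln q\,\sqrt{2^l\epsilon_r},\qquad\epsilon_r=\frac2{q(2^{r/q}-1)}.\tag{14}$$

For $i\in R$, the polynomial $w_i(t)=\partial_i\Gamma(\mathbf 1+ty)$ is nonnegative on $\mathbb R$, with $w_i(0)=1$ and $w_i'(0)=(Jy)_i$. Define $s>0$ by $(1+2s)^q=2^r$. Convexity, monotonicity and (12) give
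$$\begin{aligned}s\sum_{i\in R}w_i(t)&\le\Gamma(\mathbf 1+ty+s\mathbf 1_R)-\Gamma(\mathbf 1+ty)\\&\le\tfrac12g_{U_l}(1+2|t|)+\tfrac12g_R(1+2s)-\Gamma(\mathbf 1)+2^l|t|\le\frac{2^l}q(1+2|t|)^q.\end{aligned}$$
Write $w_i=|P_i|^2$ on $\mathbb R$, with complex polynomials $P_i$. For any complex unit vector $(c_i)$, the polynomial $P=(2^l\epsilon_r)^{-1/2}\sum_ic_iP_i$ then satisfies $|P(t)|\le(1+2|t|)^{q/2}$ on $\mathbb R$. On the circle $|\zeta|=1/(q\ln q)$, the Poisson inequality in the two half-planes gives
$$\ln|P(\zeta)|\le\frac q{2\pi}\int_{\mathbb R}\frac{\ln(1+2|\zeta|(1+|t|))}{1+t^2}\,dt\le Cq|\zeta|\ln\frac1{|\zeta|}\le C.$$
Cauchy's estimate yields $|P'(0)|\le Cq\ln q$. Since $|w_i'(0)|\le2|P_i'(0)|$, this proves (14).

Put $\beta_l=2^{l/2}|b_{2^l}|$, so that $\sum_l\beta_l^2\le2\|b\|^2$. By (13), the diagonal blocks contribute at most $8q\|b\|^2$ to $b^TJb$. For $j\ge0$ let $R_{lj}$ be the union of the sets $U_{l-r}$ with $2^j\le r<2^{j+1}$. Then $\sum_l\|b_{R_{lj}}\|^2\le2^j\|b\|^2$. By (14) and Cauchy–Schwarz, the other blocks contribute at most
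$$Cq\ln q\sum_j\sqrt{\epsilon_{2^j}}\sum_l\beta_l\|b_{R_{lj}}\|\le Cq\ln q\,\|b\|^2\sum_j\sqrt{2^j\epsilon_{2^j}}.$$
The last summands are bounded, and decrease at least geometrically once $2^j\ge q$. Their sum is $O(\ln q)$. $\square$

The derivatives of $\Phi$ involve more directions than Proposition 2.1 accommodates. The next lemma removes this difficulty. Put $\omega=q(q+1)$.

**LEMMA 7.2.** *For each $y$ there are a finite, compactly supported measure $\nu$, positive semidefinite quadratic forms $M_s$, and cubic forms $N_s$ on $\mathbb R^d$, such that for $k\ge0$*
$$T_{k+2}[u^2,y^k]=(k+2)(k+3)\!\int\! s^kM_s[u]\,d\nu,\qquad T_{k+3}[u^3,y^k]=(k+3)(k+4)\!\int\! s^kN_s[u]\,d\nu.$$
*For almost every $s$, all $u,w$ and $0\le j\le3$,*
$$|N_s[u^{3-j},w^j]|\le C(|u|+|w|)(M_s[u]+M_s[w]).\tag{15}$$
*For all $r,\theta>0$,*
$$\omega\int_{|s|<r}|s|^{q-3}|N_s[u]|\,d\nu\le\theta\omega\int_{|s|<r}s^{q-2}M_s[u]\,d\nu+\theta^{3-q}T_q[u^q].\tag{16}$$

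PROOF. Take $\mu$ from Proposition 2.2, and project $t^2\mu$ and $t^3\mu$ onto the $s$-axis. Their moments are respectively quadratic and cubic in $u$. Lemma 2.3 gives $M_s$ and $N_s$, and we may use a common $\nu$.

Since $|t|\le|u|$ on the support of $\mu$, we have $|N_s[u]|\le|u|M_s[u]$ almost everywhere for all rational $u$, and hence for all $u$. Polarization gives (15). Inequality (16) follows by integrating $|s|^{q-3}|t|^3\le\theta s^{q-2}t^2+\theta^{3-q}t^q$ against $\mu$. $\square$

**THEOREM 7.3.** *The function $V_q$ is convex on $K$. If $\rho=n/m\le1$ and $F=V_q+\rho f$, then for $h\in L$,*
$$|F'''|\le Cq\ln q\;\rho^{-1/q}(F'')^{3/2}.$$

PROOF. Let $h\in\mathbb R^d$ and $B=DE(x)[h]$. Differentiating the stationarity condition shows that $D^2\Phi[(h,B),(0,\cdot)]=0$. Consequently the first three derivatives of $V_q(x+th)$ and $\Phi(x+th,I+tB)$ agree at $t=0$; compare Song and Zhang (2026, Fact 1.4). Put $\kappa=B\xi$, and let $\varphi(t)=\frac1qT_q[(\xi+t\kappa)^q]$, with $T_q$ taken at $x+th$. Then
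$$V_q''=\mathbb E\varphi''+\|B\|^2,\qquad V_q'''=\mathbb E\varphi'''-2\operatorname{tr}B^3.$$
By (1), with all omitted arguments equal to $\xi$,
$$\begin{aligned}\varphi''&=(q-1)T_q[\kappa^2]-2qT_{q+1}[\kappa,h]+(q+1)T_{q+2}[h^2],\\ \varphi'''&=(q-1)(q-2)T_q[\kappa^3]-3q(q-1)T_{q+1}[\kappa^2,h]\\&\quad+3q(q+1)T_{q+2}[\kappa,h^2]-(q+1)(q+2)T_{q+3}[h^3].\end{aligned}\tag{17}$$

Apply Lemma 7.2 with $y=\xi$. Introduce the $s$-dependent vectors $v=sh$ and $\delta=\kappa-v$, and the quadratic form $\mathcal Q(u)=\omega\int s^{q-2}M_s[u(s)]\,d\nu$. Substituting $\kappa=\delta+v$ in (17) gives
$$\varphi''=(q-1)\mathcal Q(\delta)-6\mathcal Q(\delta,v)+\tfrac6q\mathcal Q(v),\tag{18}$$
$$\varphi'''=\omega\!\int\! s^{q-3}\Big((q-1)(q-2)N_s[\delta^3]-12(q-1)N_s[\delta^2,v]+36N_s[\delta,v^2]-\tfrac{24}qN_s[v^3]\Big)d\nu.\tag{19}$$

From (18), $\varphi''\ge(\frac q2-1)\mathcal Q(\delta)-\frac{12}q\mathcal Q(v)$. By Lemma 7.1(b), $\mathbb E\mathcal Q(v)\le2\mathbb E\mathcal Q(\delta)+C\ln^2q\,\|B\|^2$. For $q\ge q_0$ it follows that
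$$q\,\mathbb E\mathcal Q(\delta)+\|B\|^2+(\ln q)^{-2}\,\mathbb E\mathcal Q(v)\le C\,V_q''.\tag{20}$$
This proves convexity.

Now let $h\in L$, and put
$$r=\tfrac12\rho^{1/q},\qquad\Delta=\omega r^q\!\int\! M_s[h]\,d\nu=\tfrac16\omega2^{-q}\rho f''\le C\rho f''/q.$$
Lemma 7.1(a) and (11) give $|h|^2\le e\,\mathbb E\mathcal Q(h)$. Splitting the integral at $|s|=r$ gives $r^2\mathcal Q(h)\le\mathcal Q(v)+\Delta$. Hence, by (20),
$$|h|\le Cr^{-1}\ln q\,\sqrt{F''}.\tag{21}$$
Define
$$\mathcal E=q\mathcal Q(\delta)+q^{-1}\mathcal Q(v)+\rho f'',\qquad\chi=|\kappa|/r+|h|.$$
By the moment identities of Lemma 7.2, $\mathcal E$ is a nonnegative polynomial of degree at most $q$ in $\xi$. By (20), $\mathbb E\mathcal E\le CF''$.

We estimate the integral (19) in two parts. The expression in parentheses is a cubic in $\delta$ and $v/q$ with coefficients $O(q^2)$. On $|s|\ge r$ we have $|\delta|+|v|/q\le2|s|\chi$. By (15), this part contributes at most $Cq\chi\mathcal E$.

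On $|s|<r$, expand the same expression in $\kappa$ and $v$. The coefficients are again $O(q^2)$, and
$$\omega\int_{|s|<r}s^{q-2}\big(M_s[\kappa]+r^2M_s[h]\big)\,d\nu\le2\mathcal Q(\delta)+3\Delta\le C\mathcal E/q.$$
For the terms containing $v=(s/r)\,rh$, apply (15) to $\kappa$ and $rh$. These terms contribute at most $Cq\chi\mathcal E$. The remaining term $N_s[\kappa^3]$ vanishes if $B=0$, and otherwise we apply (16) with $\theta=2\|B\|$. Altogether,
$$|\varphi'''|\le Cq(\chi+\|B\|)\mathcal E+Cq^2\theta^{3-q}T_q[\kappa^q],\tag{22}$$
with the last term omitted when $B=0$.

It remains to take expectations, with $B$ diagonal. Minkowski's inequality gives $\mathbb E\|B\xi\|^q\le(q-1)!!\,\|B\|^q$. By Lemma 7.1(a), the last term of (22) therefore has mean at most $Cq^22^{-q}\|B\|^3$.

The conditional mean of $\mathcal E$ given $\xi_i$ is a nonnegative univariate polynomial, hence a sum of squares of polynomials of degree at most $q/2$. The three-term recurrence for Hermite polynomials then gives $\mathbb E[\xi_i^2\mathcal E]\le(2q+2)\mathbb E\mathcal E$. By Lemma 7.1(a) and Cauchy–Schwarz, $\mathbb E[|\kappa|\mathcal E]\le C\|B\|\,\mathbb E\mathcal E$. Using also $\rho|f'''|\le2|h|F''$, we obtain
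$$|F'''|\le Cq\,(\|B\|/r+|h|)\,F''+C\|B\|^3.$$
The theorem follows from (20) and (21). $\square$

PROOF OF THEOREM 3.4. Let $q$ be the least even integer not below $\max\{q_0,\ell\}$, so that $\rho^{-1/q}\le e$. By Theorem 7.3, $\alpha(V_q+\rho f)$ satisfies the third-derivative inequality for $\alpha=C(q\ln q)^2$. From (2), $V_q(tx)=V_q(x)-n\ln t$, so Lemma 2.4 gives the parameter $2\alpha n$. The convex function $V_q$ is bounded below on bounded sets, and $f$ tends to infinity at the boundary. This proves the barrier property.

For the evaluation, $m+1$ values of $p$ on the line $x+ty$ determine all the numbers $T_k[y^k]$, by Newton's identities. Interpolation at the points $y\in\mathbb N^n$ with $\sum_iy_i\le q+2$ then determines $T_1,\dots,T_{q+2}$ on $L$. From these forms, $\Phi$ and its first two derivatives in $(x,E)$ can be computed at any $E$ in $(2n)^{O(q)}$ operations.

In coordinates with $E(x)=I$, Lemma 7.1(a) gives $H\preceq mI$. For a unit vector $u$, (11), Proposition 2.2 and Hölder's inequality give
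$$1\le(q-1)\,T_q[u^q]^{2/q}\,n^{1-2/q}\le qn\,u^THu.$$
Hence, in coordinates with $H(x)=I$, the minimizer satisfies $(qn)^{-1/2}I\preceq E(x)\preceq\sqrt m\,I$. In these coordinates $|T_k[y^k]|\le\|y\|^k$ for $k\ge2$.

Widen the bounds on $E$ by a factor of two. On the resulting set $\Phi_{EE}\succeq(4m)^{-1}I$, and the derivatives of $\Phi$ through order three are bounded by $(qmn)^{O(q)}$. The ellipsoid method therefore finds $E(x)$ to within $\varepsilon(qmn)^{-Cq}$ in $\operatorname{poly}(n,q,\ln m,\ln(1/\varepsilon))$ steps. This accuracy suffices in the formulas
$$V_q=\Phi,\qquad\nabla V_q=\Phi_x,\qquad\nabla^2V_q=\Phi_{xx}-\Phi_{xE}\Phi_{EE}^{-1}\Phi_{Ex}.\qquad\square$$
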